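# Specification Tests for the Variance of a Diffusion with an Unrestricted Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a specification of the variance of a scalar diffusion can be refuted from one discretely observed path if the drift is unrestricted. The level of a test must hold over all time-homogeneous, locally Lipschitz drifts satisfying the usual growth condition, with no bound on the constants. For positive, locally Lipschitz variance functions of at most quadratic growth, the answer is one-sided. A drift can imitate any reduction of the variance, so no valid test of constant variance has power against a level dependent variance. A drift cannot imitate an increase. For any drift, starting point and sampling interval $\Delta$, the realized variance of $n$ increments of the standardized diffusion exceeds that of the driving Brownian motion by at most a multiple of $J\Delta\log^2n$, with high probability. Here $J$ is an observable count that, on a fixed time span, is bounded in probability under each fixed model. The resulting tests are valid in finite samples, and one of them attains the known-drift power envelope against local increases of scale. On a fixed span, a given variance function can be refuted exactly when the true one exceeds it at a visited state. The same holds for recurrent diffusions at a fixed sampling interval.

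## 1. Introduction

The price and the hedge of an option written on a diffusion depend on the variance of the diffusion and not on its drift. Moreover, a short record of prices says very little about the drift. A specification test for the variance is therefore most useful when it does not rest on assumptions about the drift.

This was an aim of Corradi and White (1999). Observing a diffusion at interval $1/n$ on $[0,1]$, they test a constant or parametric variance against two kinds of alternative. Under unconditional heteroskedasticity the variance is a function of time, and under conditional heteroskedasticity it is a function of the state. They stress that their tests, unlike the long span test of Aït-Sahalia (1996), need neither stationarity nor a model for the drift.

Sharper tests are now available. Dette and Podolskij (2008) detect alternatives in a fixed direction at rate $n^{-1/2}$, and Bull (2017) obtains adaptive, nearly optimal rates. Melnykova, Reynaud-Bouret and Samson (2023) give non-asymptotic tests when the drift can be computed or approximated. Brutsche and Riepl (2026) obtain finite sample validity and exact minimax constants for a time dependent variance and zero drift. In all of this work the drift is absent, modelled, bounded, or held fixed as $n$ increases. An investigator, however, has one sample size and no bound on the drift. What can be tested if the level must hold for all drifts at once?

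We answer this question for the drifts allowed by Corradi and White and for strictly positive variance functions. The answer has two halves.

The first half is negative. A suitable drift can imitate any reduction of the variance. Hence constant variance cannot be tested against conditional heteroskedasticity, and neither can any family with an unrestricted scale factor. Constant variance does remain testable against unconditional heteroskedasticity. The negative result is a total variation form of the known fact that a rough potential slows a diffusion (see Pavliotis and Stuart, 2007).

The second half is the main contribution. Once the path has retraced its own range, no time-homogeneous drift can have raised its realized variance by more than a logarithmic number of typical squared increments. The inequality holds at every sample size and sampling interval, needs no stationarity, and contains no quantity that depends on the size or smoothness of the drift. It gives tests that are valid for every drift and detect understated variance. Against local increases of scale they lose no asymptotic power relative to tests that know the drift.

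Thus the data can show that a variance function is too small somewhere, but never that it is too large. The refutable direction is the one that endangers the writer of an option, since hedging a convex claim with too large a variance gives a superhedge (El Karoui, Jeanblanc-Picqué and Shreve, 1998). Donoho (1988) found a similar one-sidedness for functionals of a density.

The proof uses time reversal, in the manner of Lyons and Zheng (1988). For a stationary reversible process, the expected value version of our main inequality is known (De Masi et al., 1989; it is also the equilibrium case of the variance sum rule of Di Terlizzi et al., 2024). We need a version for a single path, accurate far below the sampling error, for a process that may start far from equilibrium or have none. We obtain it from an exponential inequality for functionals that change sign under time reversal. The price of nonstationarity in that inequality is the entropy production of Seifert (2005), which we bound by an observable quantity using total positivity.

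Section 2 treats the null of constant variance. Section 3 gives the inequality for realized variance. Section 4 applies it to given and parametric specifications, and then considers long time spans and higher dimensions. Section 5 concludes. Proofs are in the Appendix.

## 2. Testing for the Constancy of the Variance

Let $W$ be a standard Brownian motion. We use the data generating processes (DGPs) of Corradi and White, with strictly positive variances.

**ASSUMPTION A.** The drift $b:\mathbb R\to\mathbb R$ is locally Lipschitz, and $xb(x)\le C(1+x^2)$ for some $C$.

Let $\mathcal B$ be the set of all such drifts. Let $\mathcal S$ be the set of strictly positive, locally Lipschitz functions $\sigma$ with $\sigma^2(x)\le C(1+x^2)$ for some $C$. The constants are not bounded in either class.

**DGP 2.1:** $dX_t=b(X_t)dt+\sigma\,dW_t$, with $\sigma>0$ constant.

**DGP 2.2:** $dX_t=b(X_t)dt+\sigma(t)dW_t$, with $\sigma$ strictly positive and Lipschitz on $[0,1]$.

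**DGP 2.3:** $dX_t=b(X_t)dt+\sigma(X_t)dW_t$, with $\sigma\in\mathcal S$.

The initial value $x_0$ is nonrandom and arbitrary. We observe $x_i=X_{i\Delta}$ for $i=0,\dots,n$, where $n\ge2$. The range of the path on $[0,n\Delta]$ is denoted by $\mathcal R$. Fix $\alpha\in(0,1)$. A test $\psi$, with values in $[0,1]$, has *uniform level* $\alpha$ for a family of variance functions if $E_{\sigma,b}\psi\le\alpha$ for every $\sigma$ in the family and every $b\in\mathcal B$.

**THEOREM 2.1.** *Fix $n$ and $\Delta$. Let the DGP be as in 2.3, with $b\in\mathcal B$, and let $\sigma_0\in\mathcal S$.*

*(i) If $\sigma\le\sigma_0$, there are $b_k\in\mathcal B$ such that the law of the sample under $(\sigma_0,b_k)$ converges in total variation to its law under $(\sigma,b)$.*

*(ii) If $\psi$ has uniform level $\alpha$ for $\{\sigma_0\}$, then $E_{\sigma,b}[\psi\,1\{\sigma\le\sigma_0\text{ on }\mathcal R\}]\le\alpha$.*

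*(iii) If $\psi$ has uniform level $\alpha$ for $\{\lambda\sigma_0:\lambda>0\}$, then $E_{\sigma,b}\psi\le\alpha$.*

By (iii), a test of DGP 2.1 that is consistent against even one DGP 2.3 has size tending to one. This does not contradict the results of Corradi and White, which hold for each fixed drift. It shows that they cannot be made uniform.

The time dependent alternative behaves differently. Take an index $j$, an interval $U$ and a level $c$, and consider the first $N$ indices $i\ge j$ with $x_i\in U$. Let $\hat F_N(j,U,c)$ be the fraction of them for which $x_{i+1}>c$. It is undefined if the sample has fewer than $N$ such indices below $n$. Put

$$t_{k,N}=\Big(\frac{\log(8k^2N^2/\alpha)}{2N}\Big)^{1/2}.$$

Let $\Delta=1/n$, and list the rational triples $(g,s,s')$ with $s,s'\in[0,1)$ as $k=1,2,\dots$. With $c=g+n^{-1/2}$ and $e=N^{-1}n^{-1/2}$, reject if for some $k$ and $N$

$$\hat F_N(\lceil ns\rceil,[g-e,g],c)>\hat F_N(\lceil ns'\rceil,[g,g+e],c)+2t_{k,N}.\tag{2.1}$$

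The test asks whether high values were reached more often from a lower starting point in one period than from a higher starting point in another.

**THEOREM 2.2.** *For every $n$, the test (2.1) has uniform level $\alpha$ for $\mathcal S$, and so for DGP 2.1. Under DGP 2.2 with $b\in\mathcal B$ and nonconstant $\sigma$, it rejects with probability tending to one.*

## 3. The Effect of the Drift on Realized Variance

A large constant drift inflates realized variance, so some condition is needed. Such a drift is visible, because the path does not come back. We show that coming back is the only condition required.

Let $R_j=[\min_{0\le i\le j}x_i,\ \max_{0\le i\le j}x_i]$. A pair $j<k$ is a *return* if $x_k\in R_j$. The *return number* $J$ is the smallest $p$ for which there are indices

$$1=k_0<k_1<\dots<k_p=n$$

such that every pair $(k_{l-1},k_l)$ is a return. If there are no such indices, $J=\infty$. The return number depends only on the ranks of the observations.

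Under DGP 2.3, let $f$ have a locally Lipschitz derivative, with $|f'|\sigma\le K$. Itô's formula gives $f(X_t)=f(x_0)+M_t+A_t$, where

$$M_t=\int_0^t(f'\sigma)(X_s)dW_s,\qquad A_t=\int_0^t\big(bf'+\tfrac12\sigma^2f''\big)(X_s)ds.$$

Let $y_i$, $z_i$ and $a_i$ be the increments of $f(X)$, $M$ and $A$ over $[(i-1)\Delta,i\Delta]$. Unless stated otherwise, sums over $i$ run from $2$ to $n$.

There are two leading cases. One is $f(x)=x$ with $\sigma$ bounded. The other is the standardizing map

$$\Lambda_\sigma(x)=\int_0^x\frac{du}{\sigma(u)},$$

for which $K=1$ and $M=W$.

**THEOREM 3.1.** *Let the DGP be as in 2.3, with any $b\in\mathcal B$, $x_0\in\mathbb R$, $\Delta>0$ and $n\ge2$. Fix $\varepsilon,\kappa\in(0,1]$, $\nu\in(0,1/2)$ and a Borel function $\phi:\mathbb R\to[0,1]$. Put $\ell=\log(4n^2/\varepsilon)$. With probability at least $1-\varepsilon$, either $J=\infty$ or all of the following hold.*

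*(i)*
$$\Big|\sum y_i^2+\sum a_i^2-\sum z_i^2\Big|\le\kappa\sum a_i^2+\frac{16}{\kappa}K^2\Delta\ell^2(J+1).$$
*In particular, when $\kappa=1$,*
$$\sum y_i^2\le\sum z_i^2+16K^2\Delta\ell^2(J+1).\tag{3.1}$$

*(ii)*
$$\sum\phi^2(x_{i-1})(y_i^2-z_i^2)\le32K^2\Delta\ell^2(J+1)+16K^2\Delta\ell\sum\big(\phi(x_i)-\phi(x_{i-1})\big)^2.$$

*(iii)*
$$\sum y_i^2\le K^2\Delta\Big\{(n-1)\frac{1-\nu}{1-2\nu}+\frac{\ell(J+1)}{\nu}\Big\}.$$

Since $y_i=z_i+a_i$, one might expect the realized variance of the drift to be added to that of the martingale. Part (i) says that it is subtracted. When $\Delta=1/n$, a constant drift already has an effect of order $1/n$. So (3.1) says that the worst drift can add only a factor $J\log^2n$ to this order.

Part (ii) covers kernel estimators of the kind introduced by Florens-Zmirou (1993). Part (iii) is cruder for large $n$ but has better constants.

Call a sequence $\sigma_n\in\mathcal S$ *regular* if it has a common growth constant and, on each compact set, a common Lipschitz constant and a common positive lower bound. Constant sequences are regular.

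**THEOREM 3.2.** *Let $\Delta=1/n$. Let the DGP be as in 2.3, with fixed $b\in\mathcal B$ and $x_0$, and with a regular sequence $\sigma_n$. Then $J=O_p(1)$.*

Thus $J$ protects the level against extreme drifts, and is harmless to the asymptotic power under any given drift.

## 4. Testing a Given or Parametric Specification

By Theorem 2.1, a valid test of $\sigma=\sigma_0$ is automatically a test of

$$H_0:\ \sigma\le\sigma_0.$$

We now test $H_0$ under DGP 2.3. Until Theorem 4.3, we take $\Delta=1/n$.

Let $\chi^2_m(\alpha)$ be the upper $\alpha$ quantile of the chi-square law with $m$ degrees of freedom, and let $\Phi$ be the standard normal distribution function. Reject if

$$Q_n:=n\sum\big(\Lambda_{\sigma_0}(x_i)-\Lambda_{\sigma_0}(x_{i-1})\big)^2>\chi^2_{n-1}(\alpha-\alpha/n)+16(J+1)\log^2(4n^3/\alpha).\tag{4.1}$$

**THEOREM 4.1.** *Let $\sigma_0\in\mathcal S$.*

*(i) For every $n\ge2$, the test (4.1) has uniform level $\alpha$ for $H_0$.*

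*(ii) Fix $b\in\mathcal B$ and $\delta\ge0$. Under $\sigma=(1+\delta/\sqrt n)\sigma_0$, its rejection probability tends to $\Phi(\sqrt2\,\delta+\Phi^{-1}(\alpha))$.*

*(iii) No sequence of tests with level $\alpha$ under the single model $(\sigma_0,b)$ has greater limiting power against these alternatives.*

The statistic $Q_n$ can miss an excess of variance in one region that is offset in another. Pointwise tests avoid this, but their power depends on the choice of evaluation points, as Corradi and White note. We therefore test at all locations and scales, as in Dümbgen and Spokoiny (2001).

Consider the intervals $I=[c-2h,c+2h]$, where $h\in\{1,\frac12,\frac14,\dots\}$ and $c\in h\mathbb Z$. For each of them put

$$\phi_I(x)=\Big(1-\frac{|x-c|}{h}\Big)_+,\qquad N_I=\sum\phi_I^2(x_{i-1}),\qquad \alpha_I=\frac{\alpha h^2}{16(1+c^2)},$$

$$L_I=\log(1/\alpha_I),\qquad\ell_I=\log(4n^2/\alpha_I),\qquad\lambda_I=\min\big\{\tfrac14,\sqrt{L_I/(nh)}\big\}.$$

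The statistic and its critical value are

$$T_I(\sigma_0)=\sum\phi_I^2(x_{i-1})\Big\{n\Big(\int_{x_{i-1}}^{x_i}\frac{1_I(u)}{\sigma_0(u)}du\Big)^2-1\Big\},$$

$$C_I=2\lambda_IN_I+\frac{L_I}{\lambda_I}+32\ell_I^2(J+1)+16\ell_I\sum\big(\phi_I(x_i)-\phi_I(x_{i-1})\big)^2.$$

We say that $I$ is *flagged* for $\sigma_0$ if $T_I(\sigma_0)>C_I$.

**THEOREM 4.2.**

*(i) Let $n\ge2$, $\sigma\in\mathcal S$ and $b\in\mathcal B$. With probability at least $1-\alpha$, simultaneously for all $\sigma_0\in\mathcal S$, every flagged interval contains a point where $\sigma>\sigma_0$.*

*(ii) Fix $b\in\mathcal B$, and let the true variance functions form a regular sequence $\sigma_n$. Let $I_n$ have bounded centres $c_n$ and $h_n\ge(\log n/n)^{1/3}$. Suppose that $\sigma_n\ge(1+\rho_n)\sigma_0$ on $I_n$, where $\rho_n>0$ and*
$$\frac{\rho_n^2\,nh_n}{\log(2/h_n)}\to\infty.$$
*Then, for every $\gamma>0$, the probability that $[c_n-\gamma,c_n+\gamma]\subset\mathcal R$ and $I_n$ is not flagged tends to zero.*

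*(iii) Let $\Theta$ be compact, and let $\sigma_\theta\in\mathcal S$ be jointly continuous in $(\theta,x)$. Reject if for every $\theta$ some interval is flagged for $\sigma_\theta$. This test has uniform level $\alpha$ for $\{\sigma_\theta:\theta\in\Theta\}$. For fixed $(\sigma,b)$, let $G$ be the event that, for each $\theta$, $\sigma>\sigma_\theta$ somewhere on $\mathcal R$. Then the probability that $G$ occurs and the test does not reject tends to zero.*

Part (ii) gives the rate $n^{-1/2}$ for an excess on a fixed interval. For a Lipschitz excess at a single interior point it gives the familiar rate $(\log n/n)^{1/3}$.

For a single $\sigma_0$, part (iii) and Theorem 2.1(ii) together give a complete answer. If $\sigma>\sigma_0$ somewhere on the range of the path, our test detects it. On the complementary event, no valid test rejects with total probability above $\alpha$.

The answer does not depend on high frequency sampling. It also holds in the framework of Aït-Sahalia, with $\Delta$ fixed and $n\to\infty$. There the variance is known to be identified through the spectrum of the transition operator (Hansen, Scheinkman and Touzi, 1998), but uniform validity is a separate matter.

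**THEOREM 4.3.** *Fix $\Delta>0$ and $\sigma_0\in\mathcal S$. There is a sequence of tests with the following properties.*

*(i) Under $H_0$, for every $b\in\mathcal B$, the probability that any of the tests rejects is at most $\alpha$.*

*(ii) If $X$ is recurrent and $\sigma(x)>\sigma_0(x)$ for some $x$, then almost surely the tests reject for all large $n$.*

The positive results are special to scalar diffusions.

**THEOREM 4.4.** *Let $dX_t=b(X_t)dt+dW_t$ in $\mathbb R^d$, with $d\ge2$. Fix $x_0$, $n$ and $\Delta$. For every nonempty open set $O\subset(\mathbb R^d)^n$, the supremum of $P((x_1,\dots,x_n)\in O)$ over smooth, compactly supported drifts is one.*

So in higher dimensions any test whose rejection region has an interior point has size one.

## 5. Conclusion

The drift of a scalar diffusion is usually called negligible for high frequency inference on the variance. Uniformly over drifts, this is true in one direction only. Evidence that the variance exceeds a given function can be made free of any bound on the drift. Evidence that it falls short of that function, or that it varies with the state, necessarily rests on a restriction on the drift.

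Our results assume a time-homogeneous drift and regular sampling, without jumps or measurement error. The constants have not been optimized. The correction in (4.1) is asymptotically negligible, but too large for use at typical intraday sample sizes. Theorem 3.1(iii) is then the better basis for a test. For example, with $n=23{,}400$, $\varepsilon=0.05$ and $\nu=0.06$, a sample with $J=3$ leads to rejection when $Q_n/n>1.14$.

## Appendix

We use three standard facts about DGP 2.3.

**(F1) Symmetry** (Itô and McKean, 1965, ch. 4). Let $s'(x)=\exp(-\int_0^x2b/\sigma^2)$ be the scale density, $m=1/(\sigma^2s')$ the speed density, and $\mu(dx)=m(x)dx$. Then $P_t(x,dy)=q_t(x,y)\mu(dy)$, with $q$ continuous, strictly positive and symmetric. The semigroup is self-adjoint on $L^2(\mu)$, with Dirichlet form $\mathcal E(g)=\frac12\int\sigma^2g'^2d\mu$. Under the possibly infinite measure $P_\mu$, a path on a bounded time interval has the same law as its time reversal.

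**(F2) Total positivity** (Karlin and McGregor, 1959). For increasing points $v_1<\dots<v_k$ and increasing disjoint intervals $B_1<\dots<B_k$, we have $\det[P_t(v_i,B_j)]\ge0$. In particular $P_t(x,(c,\infty))$ is nondecreasing in $x$, and

$$q_t(x,z)q_t(y,y')\le q_t(x,y')q_t(y,z)\qquad\text{for }x\le y,\ y'\le z.\tag{A.1}$$

**(F3) Contiguity.** Let $V=W+\int\beta_t\,dt$ on $[0,1]$, and let $\mathbb W$ be Wiener measure. Stop the drift when $\int\beta^2$ reaches $C$. Girsanov's theorem and the Cauchy–Schwarz inequality then give

$$P(V\in E)\le P\Big(\int_0^1\beta_t^2dt\ge C\Big)+e^{C/2}\,\mathbb W(E)^{1/2}.$$

For a regular sequence $\sigma_n$ and fixed $b$, the growth conditions make $\sup_{t\le1}|X_t|$ tight. The process $V=\Lambda_{\sigma_n}(X)-\Lambda_{\sigma_n}(x_0)$ has drift $\beta=(b/\sigma_n-\sigma_n'/2)(X)$, so $\sup_t|\beta_t|=O_p(1)$. Hence the laws of $V$ are contiguous to $\mathbb W$. In the same way, DGP 2.2 is absolutely continuous with respect to its driftless version.

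**PROOF OF THEOREM 2.1.** (i) We insert thin barriers that change the scale function but hardly change the speed measure.

Put $p=s'\sigma^2/\sigma_0^2\le s'$. For $k\ge2$, take a smooth positive function that is constant near $\pm\infty$ and has relative error at most $1/k$ from $p$ on $[-k,k]$. Divide $[-k,k]$ into cells of length $1/k$. In each cell add a smooth nonnegative bump, with support of length at most $k^{-4}$ and with mass $\int_{\rm cell}(s'-p)$. Call the result $p_k$.

The supports of the bumps have total length at most $2k^{-2}$, so $p_k\to p$ almost everywhere. The primitives $s_k$ of $p_k$ converge locally uniformly to the scale function $s$.

The drift $b_k=-\sigma_0^2p_k'/(2p_k)$ belongs to $\mathcal B$. The model $(\sigma_0,b_k)$ has scale function $s_k$ and speed density $m_k=1/(\sigma_0^2p_k)$. We have $m_k\le2m$ on $[-k,k]$ and $m_k\to m$ almost everywhere, hence also in $L^1_{\rm loc}$.

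Weak convergence follows by the argument of Stone (1963). Fix a starting point $x$, and let $s_k$ and $s$ vanish there. Let $B$ be a Brownian motion from zero, with occupation density $L_u$. The $k$th diffusion is $s_k^{-1}(B)$, time changed by the inverse of the clock

$$u\mapsto\int L_u(s_k(y))m_k(y)dy.$$

Until $B$ leaves $s(\mathbb R)$, these clocks converge to the clock for $(s,m)$. That clock is continuous and strictly increasing, and it is unbounded because $X$ does not explode. So $P^k_\Delta(x,\cdot)$ converges weakly to $P_\Delta(x,\cdot)$.

Now put $g_k=q^k_\Delta(x,\cdot)=P^k_{\Delta/2}\,q^k_{\Delta/2}(x,\cdot)$. The squared $L^2(m_k)$ norm of $q^k_{\Delta/2}(x,\cdot)$ is $g_k(x)$. The spectral theorem therefore gives $\mathcal E_k(g_k)\le g_k(x)/(e\Delta)$. By the Cauchy–Schwarz inequality,

$$|g_k(y)-g_k(y')|^2\le g_k(x)\,|s_k(y)-s_k(y')|/\Delta.\tag{A.2}$$

Since $\int g_km_k=1$, some $y\in[x,x+1]$ has $g_k(y)\le1/\int_x^{x+1}m_k$. With (A.2), this shows that $g_k(x)$ is bounded in $k$. So the $g_k$ are locally bounded and equicontinuous, and weak convergence identifies their limit as $q_\Delta(x,\cdot)$.

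The sample densities $\prod_{i=1}^nq^k_\Delta(x_{i-1},x_i)m_k(x_i)$ thus converge almost everywhere. Scheffé's lemma gives (i).

(ii) Let $\tilde\sigma=\min(\sigma,\sigma_0)\in\mathcal S$. By (i), $E_{\tilde\sigma,b}\psi\le\alpha$. By pathwise uniqueness, the solutions for $(\sigma,b)$ and $(\tilde\sigma,b)$ coincide on the event that $\sigma\le\sigma_0$ on $\mathcal R$.

(iii) Apply (ii) to $\lambda\sigma_0$ and let $\lambda\to\infty$. ∎

**LEMMA A.1.** *Let the DGP be as in 2.2 with $b=0$ and $\Delta=1/n$. Let $D\subset(0,1)$ be an open interval. Let $U_n\subset[g-C/\sqrt n,\ g+C/\sqrt n]$ be intervals of length at least $1/(C\sqrt n)$, which may depend on $x_1$. On the event that $X$ hits $g$ during $D$, the number of $i$ with $[i/n,(i+1)/n]\subset D$ and $x_i\in U_n$ tends to infinity in probability.*

*Proof.* Put $\tau_0=\inf D$, and let $\tau_{k+1}$ be the first visit to $g$ after $\tau_k+3/n$. The visits to $g$ are almost surely not isolated. So on the stated event, for each fixed $k$, we have $\tau_k+3/n<\sup D$ for all large $n$.

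Given the past at $\tau_k$, $k\ge1$, the observation with index $\lceil n\tau_k\rceil+1$ is normal with mean $g$ and variance of exact order $1/n$. It is made before $\tau_{k+1}$, and it lies in $U_n$ with conditional probability bounded away from zero. Let $n\to\infty$ and then $k\to\infty$. ∎

**PROOF OF THEOREM 2.2.** Apply the Hoeffding–Azuma inequality along the successive visits to $U$, with zero terms for visits that do not occur. It shows that $\hat F_N$ is defined and deviates by more than $t$, in a given direction, from the average of the $N$ conditional success probabilities with probability at most $e^{-2Nt^2}$.

Under DGP 2.3, put $G(x,c)=P_\Delta(x,(c,\infty))$. By (F2), for $U=[x,x']$, each of the inequalities

$$G(x,c)-t\le\hat F_N(j,U,c)\le G(x',c)+t\tag{A.3}$$

is violated with probability at most $e^{-2Nt^2}$. Inequality (2.1) requires one of its two frequencies to violate (A.3) with $t=t_{k,N}$. The claim about the level follows from $\sum_{k,N}2e^{-2Nt_{k,N}^2}<\alpha$.

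For consistency, (F3) lets us take $b=0$. Choose $t_0\in(0,1)$ with $\sigma'(t_0)\ne0$. Almost surely $X$ revisits $X_{t_0}$ at times arbitrarily near $t_0$, and hence at a time $t_1$ with $\sigma(t_1)\ne\sigma(t_0)$.

The image under $X$ of any neighbourhood of $t_0$ has $X_{t_0}$ in its interior. The image of any neighbourhood of $t_1$ is a nondegenerate interval containing $X_{t_0}$. So almost surely there are a rational $g$ and open intervals $D,D'$ with rational endpoints such that $X$ hits $g$ during both, and

$$\bar\sigma:=\inf_D\sigma>\sup_{D'}\sigma=:\underline\sigma.$$

There are countably many choices of $(g,D,D')$, so it suffices to fix one and work on the corresponding event.

Let $k$ index $(g,\inf D,\inf D')$, and fix $N$. By Lemma A.1, with probability tending to one on that event, the two frequencies in (2.1) are defined and use only increments in the closures of $D$ and $D'$. Their conditional success probabilities are then, respectively,

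$$\text{at least }\ 1-\Phi\big((1+1/N)/\bar\sigma\big)\qquad\text{and at most }\ 1-\Phi\big((1-1/N)/\underline\sigma\big).$$

For large $N$ the gap between these exceeds $4t_{k,N}$. The probability of not rejecting on that event is therefore at most $2e^{-2Nt_{k,N}^2}+o(1)$. Let $N\to\infty$. ∎

The proof of Theorem 3.1 rests on two lemmas. For $1\le i\le n$ put

$$u_i=q_{i\Delta}(x_0,\cdot),\qquad\eta_i=-\log u_i(x_i).$$

The difference $\eta_k-\eta_j$ is the entropy production between the two observations. The first lemma will show that it is small across a return.

**LEMMA A.2.** *Let $u=q_t(x_0,\cdot)$, and put $H(y)=\sup\{u(z):y\text{ lies between }x_0\text{ and }z\}$. Then $\int H\,d\mu\le2$.*

*Proof.* We first show that

$$q_t(x,z)\,\mu([x,z])\le1\qquad\text{for }x<z.\tag{A.4}$$

Integrate (A.1) against $\mu(dy)\mu(dy')$ over $y\ge x$ and $y'\le z$. The right side is at most one. The left side is $q_t(x,z)\,P_\mu(X_0\ge x,\ X_t\le z)$. With $I=[x,z]$,

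$$P_\mu(X_0\ge x,\ X_t\le z)\ge P_\mu(X_0\in I,\ X_t\le z)+P_\mu(X_0>z,\ X_t\in I).$$

By reversibility the last term equals $P_\mu(X_0\in I,\ X_t>z)$. The sum is therefore $\mu(I)$, which proves (A.4).

Next we show that the sets $\{u>c\}$ are intervals. Take $v_1<v_2<v_3$ and a bounded interval $B$. Let $l_j$ and $r_j$ be the probabilities under $P_t(v_j,\cdot)$ of the half-lines to the left and right of $B$. The $l_j$ are nonincreasing and the $r_j$ are nondecreasing. The $3\times3$ determinant in (F2) equals

$$(l_1-l_2)(r_3-r_2)-(r_2-r_1)(l_2-l_3).$$

Suppose $P_t(v_2,B)$ were smaller than both $P_t(v_1,B)$ and $P_t(v_3,B)$. Then $r_2-r_1>l_1-l_2\ge0$ and $l_2-l_3>r_3-r_2\ge0$, and the determinant would be negative. So $v\mapsto P_t(v,B)$ is quasi-concave. Dividing by $\mu(B)$ and shrinking $B$ to $x_0$ shows that $u$ is quasi-concave.

For $c<\sup u$, the set $\{H>c\}$ thus consists of the interval $\{u>c\}$ and the gap, if any, between that interval and $x_0$. By (A.4) and symmetry, the gap has mass at most $1/u(z)$ for every $z$ with $u(z)>c$. Its mass is therefore at most $1/\sup u$. Integrating over $c$ gives $\int H\,d\mu\le\int u\,d\mu+1=2$. ∎

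Call a Borel functional $F$ of a path on $[0,\Delta]$ *odd* if time reversal changes its sign, and *even* if time reversal leaves it unchanged. Write $F_i$ for its value on the $i$th sampling interval.

The next lemma combines self-normalization by symmetry (de la Peña, 1999) with a factorization analogous to Berger's power inequality for the numerical radius (see Pearcy, 1966).

**LEMMA A.3.** *For every odd $F$,*
$$E\exp\Big\{\sum\big(F_i-\tfrac12F_i^2\big)-\tfrac12(\eta_n-\eta_1)\Big\}\le2.$$

*Proof.* Let $E_\mu$ refer to the process started from $\mu$ at time $\Delta$. For any nonnegative functional $\Gamma$ of the path on $[\Delta,n\Delta]$,

$$E\big[e^{-(\eta_n-\eta_1)/2}\,\Gamma\big]=E_\mu\big[\sqrt{u_1(x_1)u_n(x_n)}\ \Gamma\big].\tag{A.5}$$

Put $\omega(v)=e^{v-v^2/2}$ and $Z_\pm(x)=E_x\,\omega(\pm F)$. Since $\cosh v\le e^{v^2/2}$, we have $Z_++Z_-\le2$. Hence $Z_\pm\le2$ and $Z_+Z_-\le1$. Define

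$$\Pi=\prod_{i=2}^n\frac{\omega(F_i)}{Z_+(x_{i-1})},\qquad\Pi^*=\prod_{i=2}^n\frac{\omega(F_i)}{Z_-(x_i)}.$$

The Markov property gives $E_\mu[u_1(x_1)\Pi]=1$. Since $F$ is odd, time reversal and the Markov property give $E_\mu[u_n(x_n)\Pi^*]=1$. Moreover,

$$\Big(\prod_{i=2}^n\omega(F_i)\Big)^2=\Pi\,\Pi^*\,Z_+(x_1)Z_-(x_n)\prod_{i=2}^{n-1}(Z_+Z_-)(x_i)\le4\,\Pi\,\Pi^*.$$

Apply the Cauchy–Schwarz inequality in (A.5). ∎

**PROOF OF THEOREM 3.1.** Dividing $f$ by $K$, we may take $K=1$. Put $r^2=8\Delta\ell$.

As functionals of the path on one sampling interval, $y$ is odd and $a$ is even. So time reversal turns $z=y-a$ into $-(y+a)$. From any starting point, $Ee^{\lambda z}\le e^{\lambda^2\Delta/2}$ for all $\lambda$. Consequently

$$P(|z|>r)\le2e^{-4\ell},\qquad Ee^{\nu z^2/\Delta}\le(1-2\nu)^{-1/2}.\tag{A.6}$$

*Step 1: entropy production.* For $1\le j<k\le n$, invariance of $\mu$ gives $Ee^{\eta_j-\eta_k}=\int P_{(k-j)\Delta}u_k\,d\mu=1$. So, outside an event of probability $e^{-\ell}$ for each pair,

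$$\eta_k\ge\eta_j-\ell.\tag{A.7}$$

Let $H_j$ be the function of Lemma A.2 for $u_j$. If $x_k$ lies between $x_0$ and $x_j$ and $\eta_k>\eta_j+\ell$, then $u_k(x_k)<e^{-\ell}H_j(x_k)$. As $x_k$ has density $u_k$ with respect to $\mu$, this has probability at most $e^{-\ell}\int H_j\,d\mu\le2e^{-\ell}$. So, outside an event of probability $2e^{-\ell}$ for each pair,

$$\eta_k\le\eta_j+\ell\quad\text{whenever $x_k$ lies between $x_0$ and $x_j$.}\tag{A.8}$$

Assume (A.7) and (A.8) for all pairs, and let $(j,k)$ be a return with $j\ge1$. Then $x_k$ lies between $x_0$ and $x_p$ for some $1\le p\le j$. Hence $\eta_k\le\eta_p+\ell\le\eta_j+2\ell$. Also, for $j<i\le k$,

$$\eta_i-\eta_{i-1}\le(\eta_k+\ell)-(\eta_p-\ell)\le3\ell.$$

If $J<\infty$, it follows that

$$\eta_n-\eta_1\le2\ell J,\qquad\eta_i-\eta_{i-1}\le3\ell\quad(2\le i\le n).\tag{A.9}$$

*Step 2: size of the increments.* By time reversal and (A.6),

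$$E\big[e^{\eta_{i-1}-\eta_i}1\{|y_i+a_i|>r\}\big]=\int u_i(x)P_x(|z|>r)\,\mu(dx)\le2e^{-4\ell}.$$

So the probability that $|y_i+a_i|>r$ and $\eta_i-\eta_{i-1}\le3\ell$ is at most $2e^{-\ell}$. The probability that $|y_i-a_i|>r$ is at most $2e^{-4\ell}$. Outside these events, (A.9) gives

$$|y_i|+|a_i|=\max(|y_i-a_i|,\ |y_i+a_i|)\le r\qquad(2\le i\le n).\tag{A.10}$$

*Step 3: odd functionals.* Fix an odd $F$ and $\lambda>0$, and apply Lemma A.3 to $\lambda F$. Outside an event of probability $2e^{-\ell}$, (A.9) gives

$$\sum F_i\le\frac\lambda2\sum F_i^2+\frac{\ell(J+1)}{\lambda}.\tag{A.11}$$

For (i), take $F=\pm2ya$ and $\lambda=\kappa/(2r^2)$. By (A.10), $\lambda F_i^2/2\le\kappa a_i^2$. Since $y^2+a^2-z^2=2ya$, part (i) follows.

For (ii), write $\phi_i=\phi(x_i)$ and put

$$w_i=\tfrac12(\phi_i^2+\phi_{i-1}^2),\qquad d_i=\tfrac12(\phi_i^2-\phi_{i-1}^2).$$

Here $w$ is even and $d$ is odd. Also $|d_i|\le w_i\le1$ and $d_i^2\le w_i(\phi_i-\phi_{i-1})^2$. The functional $F=2wya+da^2$ is odd, and

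$$\begin{aligned}\phi_{i-1}^2(y_i^2-z_i^2)&=(w_i-d_i)(2y_ia_i-a_i^2)\\&=F_i-w_ia_i^2-2d_iy_ia_i\\&\le F_i-\tfrac12w_ia_i^2+2(\phi_i-\phi_{i-1})^2y_i^2.\end{aligned}$$

By (A.10), $|F_i|\le2rw_i|a_i|$. With $\lambda=1/(4r^2)$, we get $\lambda F_i^2/2\le w_ia_i^2/2$. So (A.11) gives

$$\sum\big(F_i-\tfrac12w_ia_i^2\big)\le4r^2\ell(J+1).$$

Together with $y_i^2\le r^2$, this proves (ii).

For (iii), note that $y^2\le\frac12z^2+\frac12(y+a)^2$. Apply the Cauchy–Schwarz inequality in (A.5), and use (A.6) forward in time on one factor and backward on the other. This gives

$$E\exp\Big\{\frac\nu\Delta\sum y_i^2-\frac12(\eta_n-\eta_1)\Big\}\le(1-2\nu)^{-(n-1)/2}.$$

Now use Markov's inequality at level $e^{-\ell}$, then (A.9), and the bound $-\frac12\log(1-2\nu)\le\nu(1-\nu)/(1-2\nu)$.

Finally, the excluded events have total probability at most

$$\big\{\tfrac32n(n-1)+4(n-1)+6+1\big\}e^{-\ell}\le4n^2e^{-\ell}=\varepsilon.\qquad∎$$

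**PROOF OF THEOREM 3.2.** Increasing transformations do not change $J$. By (F3) we may therefore take $X$ to be a Brownian motion. Let $R(s)$ be its range on $[0,s]$.

Almost surely, for every $s\in(0,1)$ there is a $t\in(s,1]$ with $X_t$ interior to $R(s)$. Otherwise $X_s$ would be an endpoint of $R(s)$, and the path would stay at or beyond that endpoint until time $1$. Then $s$ would be a point of increase or decrease, and Brownian motion almost surely has none (Dvoretzky, Erdős and Kakutani, 1961).

By continuity, $X_t$ is also interior to $R(s')$ for some $s'<s$. Likewise $X_1$ is interior to $R(s')$ for some $s'<1$, and in that case we put $t=1$. The resulting intervals $(s',t)$, together with the last interval $(s',1]$, cover $(0,1]$. For $\delta>0$, a finite random number $p(\delta)$ of them cover $[\delta,1]$.

For all large $n$, if $k<n$ and $k/n$ lies in one of these intervals, then $(k,\lceil nt\rceil)$ is a return. So $n$ can be reached from any $k\ge\delta n$ in at most $p(\delta)$ returns.

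It remains to find a return $(1,k)$ with $k\ge\delta n$. Apply Lemma A.1 with $g=x_0$, $U_n=R_1$ and $D=(\delta,1)$. The condition on $U_n$ holds with probability near one if $C$ is large. The probability that $X$ hits $x_0$ during $D$ is near one if $\delta$ is small. So, with limiting probability near one, $J\le p(\delta)+1$. ∎

**PROOF OF THEOREM 4.1.** (i) Take $f=\Lambda_\sigma$. Under $H_0$, we have $Q_n\le n\sum y_i^2$. Also $n\sum z_i^2$ is exactly $\chi^2_{n-1}$. Apply (3.1) with $\varepsilon=\alpha/n$.

(ii) Put $\vartheta_n=1+\delta/\sqrt n$ and $f=\Lambda_{\vartheta_n\sigma_0}$, so that $Q_n=\vartheta_n^2\,n\sum y_i^2$. By (F3), $\sum a_i^2=O_p(1/n)$. Theorems 3.1(i) and 3.2 then give

$$n\sum y_i^2=n\sum z_i^2+O_p(\log^2n).$$

So $(Q_n-n)/\sqrt{2n}$ converges in law to $N(\sqrt2\,\delta,1)$. The critical value in (4.1), standardized in the same way, converges in probability to $\Phi^{-1}(1-\alpha)$.

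(iii) Let $\delta>0$. Under $(\vartheta\sigma_0,b)$, write $\Lambda_{\sigma_0}(X)-\Lambda_{\sigma_0}(x_0)=\vartheta V$. Then $V$ is a diffusion with unit variance and drift

$$\beta_\vartheta(v)=\Big(\frac b{\vartheta\sigma_0}-\frac{\vartheta\sigma_0'}2\Big)\Big(\Lambda_{\sigma_0}^{-1}\big(\Lambda_{\sigma_0}(x_0)+\vartheta v\big)\Big).$$

As $\vartheta\to1$, we have $\beta_\vartheta\to\beta_1$ in $L^2_{\rm loc}$. By the occupation formula, the Girsanov densities $Z_\vartheta$ of $V$ converge to $Z_1$ in $\mathbb W$-probability. By Scheffé's lemma they converge in $L^1(\mathbb W)$.

Choose a bounded continuous $Z\ge0$ on $C[0,1]$ within $\epsilon$ of $Z_1$ in $L^1(\mathbb W)$. Identify the sample with the polygonal interpolation of $\vartheta V$, and let $G_\vartheta$ be its law when $V$ is a Brownian motion. The interpolations converge uniformly. So for $\vartheta\in\{1,\vartheta_n\}$, uniformly over tests $\psi$,

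$$\Big|E_{\vartheta\sigma_0,b}\,\psi-\int\psi Z\,dG_\vartheta\Big|\le\epsilon+o(1).$$

Let $\psi^*$ be the level $\alpha$ Neyman–Pearson test of $G_1$ against $G_{\vartheta_n}$. Its likelihood ratio threshold $k_n$ is at most $1/\alpha$. Integrating $(\psi^*-\psi)Z\,(dG_{\vartheta_n}-k_n\,dG_1)\ge0$ gives

$$E_{\vartheta_n\sigma_0,b}(\psi^*-\psi)\ge k_nE_{\sigma_0,b}(\psi^*-\psi)-2(1+1/\alpha)\epsilon-o(1).$$

The test $\psi^*$ is the chi-square test based on all $n$ increments. By the proof of (ii), its rejection probabilities under the two models tend to $\alpha$ and $\Phi(\sqrt2\,\delta+\Phi^{-1}(\alpha))$. Since $E_{\sigma_0,b}\psi\le\alpha$ and $\epsilon$ is arbitrary, (iii) follows. ∎

**PROOF OF THEOREM 4.2.** (i) Take $f=\Lambda_\sigma$ and $\xi_i=\sqrt n\,z_i$. If $\sigma\le\sigma_0$ on $I$, then $T_I(\sigma_0)\le\sum\phi_I^2(x_{i-1})(ny_i^2-1)$, and the right side does not involve $\sigma_0$.

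For standard normal $\xi$ and $0\le t\le1/4$, we have $\log Ee^{t(\xi^2-1)}\le2t^2$. Put $S_I=\sum\phi_I^2(x_{i-1})(\xi_i^2-1)$. Successive conditioning gives $E\exp(\lambda_IS_I-2\lambda_I^2N_I)\le1$. So, outside an event of probability $\alpha_I$,

$$S_I\le2\lambda_IN_I+L_I/\lambda_I.$$

Combine this with Theorem 3.1(ii), taking $\varepsilon=\alpha_I$. The result follows because

$$\sum_I2\alpha_I\le\frac\alpha8\sum_hh^2\Big(1+\frac\pi h\Big)=\frac\alpha8\Big(\frac43+2\pi\Big)<\alpha.$$

(ii) By (F3) we may assume that $V=\Lambda_{\sigma_n}(X)-\Lambda_{\sigma_n}(x_0)$ is a Brownian motion. Drop the subscripts on $I$, $h$, $c$ and $\rho$, and now let $\xi_i/\sqrt n$ denote the increments of $V$. Note that $L$ is of order $\log(2/h)$ and $\ell$ is of order $\log n$.

With probability tending to one, $X$ oscillates by less than $h/4$ on every sampling interval. We work on this event. If $\phi$ is positive at either end of an increment, both ends then lie in $I$.

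Since $P(x_i\in I)\le Ch\sqrt{n/i}$, first and second moments give

$$N=O_p(nh),\qquad S=O_p(\sqrt{nh}),\qquad\sum\big(\phi(x_i)-\phi(x_{i-1})\big)^2=O_p(1/h).$$

The condition on $h$ implies that both $\log^2n$ and $(\log n)/h$ are $O(\sqrt{nhL})$. With Theorem 3.2, this gives $C_I=O_p(\sqrt{nhL})$.

Brownian local time is continuous, and it is positive in the interior of the range (Ray, 1963). So when $[c-\gamma,c+\gamma]\subset\mathcal R$, the process $X$ spends time at least $\zeta h$ within $h/4$ of $c$, where $\zeta>0$ is a random variable not depending on $n$. Hence $N\ge(\zeta nh-1)/4$.

Finally,

$$T_I(\sigma_0)\ge(1+\rho)^2(N+S)-N\ge2\rho(N+S)+S.$$

Since $\rho nh/\sqrt{nhL}\to\infty$, this exceeds $C_I$ with probability tending to one on the stated event.

(iii) The level follows from (i). On $G$, for each $\theta$ there are an interval $I\subset\mathcal R$ from our family and a rational $\rho>0$ such that $\sigma>(1+\rho)\sigma_\theta$ on $I$. The same pair $(I,\rho)$ works in a neighbourhood of $\theta$, so finitely many pairs serve for all of $\Theta$.

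There are only countably many pairs. A nonrandom finite set of them therefore suffices, outside an event of arbitrarily small probability. Apply (ii) to each pair in this set with $\sigma_0=\sigma/(1+\rho)$, and note that $T_I$ increases when $\sigma_0$ decreases on $I$. ∎

**PROOF OF THEOREM 4.3.** List the pairs $(U,c)$, where $U=[x,x']$ and $x<x'$, $c$ are rational, as $k=1,2,\dots$. Call a model *compatible* at stage $n$ if it satisfies (A.3), with $j=0$ and $t=t_{k,N}$, for all $k,N\le n$ for which the frequency is defined. Reject if no model in $H_0$, with drift in $\mathcal B$, is compatible. With probability at least $1-\alpha$ the true model is compatible at every stage, which proves (i).

For (ii), recurrence implies that the sampled chain visits every interval infinitely often. So every frequency is eventually defined. By the Borel–Cantelli lemma, almost surely, for each $k$ the true model satisfies (A.3) for all large $N$. Fix such a path.

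Rejection at one stage implies rejection at all later stages. Suppose therefore that for every $n$ some null model is compatible. Denote its variance function by $\sigma_n\le\sigma_0$, its speed measure by $\mu_n$, its transition operator by $P_{(n)}$, and its tail function by $G_n$. Write $P=P_\Delta$ for the true operator.

Letting $n\to\infty$ and then $N\to\infty$ in (A.3) gives

$$\liminf_nG_n(x',c)\ge G(x,c),\qquad\limsup_nG_n(x,c)\le G(x',c).$$

The $G_n$ are monotone in each argument and $G$ is continuous, so $G_n\to G$ locally uniformly. By induction, $P_{(n)}^kg\to P^kg$ locally uniformly for every $k$ and every bounded continuous $g$.

Fix a nonzero continuous $\chi\ge0$ with compact support. Scale $\mu_n$ and $\mu$ so that $\chi$ has integral one. For continuous $g\ge0$ with compact support,

$$\int g\,P_{(n)}\chi\,d\mu_n=\int\chi\,P_{(n)}g\,d\mu_n\le\sup g.$$

Since $P\chi>0$, the $\mu_n$ are locally bounded. Any vague limit point $\mu'$ is reversible for $P$, that is,

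$$q_\Delta(y,y')\,\mu'(dy)\mu(dy')=q_\Delta(y,y')\,\mu(dy)\mu'(dy').$$

With the normalization, this forces $\mu'=\mu$. So $\mu_n\to\mu$ vaguely.

For $\lambda\ge0$, the sums $\sum_{k\le p}(1-e^{-\Delta\lambda})^k/k$ increase to $\Delta\lambda$. For smooth $g$ with compact support, the spectral theorem therefore gives

$$\sum_{k=1}^p\frac1k\int g\,(1-P_{(n)})^kg\,d\mu_n\le\frac\Delta2\int\sigma_n^2g'^2d\mu_n\le\frac\Delta2\int\sigma_0^2g'^2d\mu_n.$$

Let $n\to\infty$ and then $p\to\infty$. This yields $\int\sigma^2g'^2d\mu\le\int\sigma_0^2g'^2d\mu$. The inequality fails for a nonzero $g$ supported in $\{\sigma>\sigma_0\}$, which is a contradiction. ∎

**PROOF OF THEOREM 4.4.** Choose disjoint open balls $B_i$, none containing $x_0$, with $B_1\times\dots\times B_n\subset O$. For every large $v$ there is a smooth embedded curve $\gamma$, parametrized by arc length on $[-v\Delta,(n+1)v\Delta]$, such that

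$$\gamma(0)=x_0,\qquad\gamma(s)\in B_i\ \text{ when }|s-iv\Delta|\le v\Delta/3.$$

To obtain it, lengthen a simple path through $x_0$ and the centres of the balls by small oscillations. This is where $d\ge2$ is used.

Take a thin tube around the curve, stopping just short of its ends. In the tube, let $S$ be the parameter of the nearest point of the curve and $\rho$ the squared distance to it. Then $\nabla S\cdot\nabla\rho=0$, $|\nabla\rho|^2=4\rho$ and $\frac12\le|\nabla S|\le2$. We choose the tube thin enough that $|S-iv\Delta|\le v\Delta/3$ implies membership in $B_i$.

Take a smooth, compactly supported drift that, in the tube, equals

$$\big(v-\tfrac12\nabla^2S\big)\frac{\nabla S}{|\nabla S|^2}-\kappa\nabla\rho.$$

Until the exit time $\tau$ from the tube, $S(X_t)-vt$ is a martingale with variance at most $4t$. For large $v$ it stays within $v\Delta/3$ of zero up to time $\tau\wedge n\Delta$, with probability near one, whatever the value of $\kappa$. In that case the path does not leave through the ends of the tube.

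The drift of $\rho(X)$ is at most $C-4\kappa\rho$, and the drift of $\rho^2(X)$ is at most $C\rho$, where $C$ does not depend on $\kappa$. The first bound gives $E\int_0^{\tau\wedge n\Delta}\rho(X_t)dt=O(1/\kappa)$. The second then gives $E\rho^2(X_{\tau\wedge n\Delta})=O(1/\kappa)$. So for large $\kappa$ the path is also unlikely to leave through the side, and $x_i\in B_i$ for all $i$ with probability near one. ∎

## References

Aït-Sahalia, Y. (1996). Testing continuous-time models of the spot interest rate. *Review of Financial Studies* 9, 385–426.

Brutsche, J. and Riepl, L. (2026). Sharp adaptive nonparametric testing for constant volatility. arXiv:2604.25668.

Bull, A. D. (2017). Semimartingale detection and goodness-of-fit tests. *Annals of Statistics* 45, 1254–1283.

Corradi, V. and White, H. (1999). Specification tests for the variance of a diffusion. *Journal of Time Series Analysis* 20, 253–270.

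de la Peña, V. H. (1999). A general class of exponential inequalities for martingales and ratios. *Annals of Probability* 27, 537–564.

De Masi, A., Ferrari, P. A., Goldstein, S. and Wick, W. D. (1989). An invariance principle for reversible Markov processes. Applications to random motions in random environments. *Journal of Statistical Physics* 55, 787–855.

Dette, H. and Podolskij, M. (2008). Testing the parametric form of the volatility in continuous time diffusion models: a stochastic process approach. *Journal of Econometrics* 143, 56–73.

Di Terlizzi, I., Gironella, M., Herraez-Aguilar, D., Betz, T., Monroy, F., Baiesi, M. and Ritort, F. (2024). Variance sum rule for entropy production. *Science* 383, 971–976.

Donoho, D. L. (1988). One-sided inference about functionals of a density. *Annals of Statistics* 16, 1390–1420.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Annals of Statistics* 29, 124–152.

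Dvoretzky, A., Erdős, P. and Kakutani, S. (1961). Nonincrease everywhere of the Brownian motion process. *Proceedings of the Fourth Berkeley Symposium* 2, 103–116.

El Karoui, N., Jeanblanc-Picqué, M. and Shreve, S. E. (1998). Robustness of the Black and Scholes formula. *Mathematical Finance* 8, 93–126.

Florens-Zmirou, D. (1993). On estimating the diffusion coefficient from discrete observations. *Journal of Applied Probability* 30, 790–804.

Hansen, L. P., Scheinkman, J. A. and Touzi, N. (1998). Spectral methods for identifying scalar diffusions. *Journal of Econometrics* 86, 1–32.

Itô, K. and McKean, H. P. (1965). *Diffusion Processes and Their Sample Paths*. Springer.

Karlin, S. and McGregor, J. (1959). Coincidence probabilities. *Pacific Journal of Mathematics* 9, 1141–1164.

Lyons, T. J. and Zheng, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 249–271.

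Melnykova, A., Reynaud-Bouret, P. and Samson, A. (2023). Non-asymptotic statistical test of the diffusion coefficient of stochastic differential equations. arXiv:2307.10888.

Pavliotis, G. A. and Stuart, A. M. (2007). Parameter estimation for multiscale diffusions. *Journal of Statistical Physics* 127, 741–781.

Pearcy, C. (1966). An elementary proof of the power inequality for the numerical radius. *Michigan Mathematical Journal* 13, 289–291.

Ray, D. (1963). Sojourn times of diffusion processes. *Illinois Journal of Mathematics* 7, 615–630.

Seifert, U. (2005). Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Physical Review Letters* 95, 040602.

Stone, C. (1963). Limit theorems for random walks, birth and death processes, and diffusion processes. *Illinois Journal of Mathematics* 7, 638–660.
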